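# A cube-root integrality gap for the densest $k$-disjoint-clique relaxation, with bounds for biclustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ames showed that a semidefinite relaxation of the densest $k$-disjoint-clique problem is exact, with high probability, on random graphs with sufficiently large planted clusters. We determine how much of this guarantee survives for arbitrary nonnegative weights. For $N$ nodes and every $k\le N/2$, the worst-case integrality gap is $\min\{N^{1/3},N/k\}$ up to a factor $\exp(O(\sqrt{\log N}))$. The upper bound loses only an absolute constant and comes with a rounding algorithm. The lower bound is attained by graphs built from random linear maps over the field of two elements. As a consequence we find, with the same precision, the signal-to-noise ratio needed to guarantee that the relaxation approximately recovers planted clusters under arbitrary nonnegative noise.

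For Ames's biclustering relaxation on nonnegative $n\times n$ matrices with $k\le n/2$, we show that the largest gap lies between $n^{1/5}$ and $n^{1/4}$, and that the gap is $\sqrt{n/k}$ when $k\ge n^{3/5}$, all up to logarithmic factors.

## 1 Introduction

Clustering asks for groups of mutually similar objects. When similarities are recorded as edge weights, a natural score for a group is its *density*, the average weighted degree of the subgraph it induces. The *densest $k$-disjoint-clique problem* asks for $k$ disjoint groups of largest total density. Ames [2] relaxed this problem to a semidefinite program. He proved that the program recovers planted clusters of size $\Omega(\sqrt N)$ exactly when the weights are independent, their means are well separated, and there are few outliers.

Such a theorem says nothing about inputs outside the random model. One would like to add that the relaxation is always nearly tight, or at least that it finds the planted clusters whenever the noise contains nothing comparably dense. We show that both statements fail by a polynomial factor, and we identify the exponent.

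In Section 2 we study the *integrality gap*, the largest ratio between the relaxed and combinatorial optima over nonnegative weights. For every $k\le N/2$ it equals $\min\{N^{1/3},N/k\}$ up to a subpolynomial factor. In particular, the exponent $1/3$ does not depend on the number of clusters until this number reaches $N^{2/3}$. The same factor separates the signal strengths at which the combinatorial problem and its relaxation are guaranteed to recover planted clusters approximately under nonnegative noise.

In Section 3 we turn to the biclustering relaxation of [2]. Its gap is also polynomial, but on square matrices its largest exponent is strictly smaller: it lies between $1/5$ and $1/4$. We determine the exponent when the number of biclusters is large, but not for every $k$.

Earlier analyses of these and related programs mainly concern block models. Pirinen and Ames [16] extend the recovery theorem to heterogeneous and sparse weights. Conditions under which related relaxations stop being exact appear in [3, 11, 12]. Sudoso [17] uses the biclustering relaxation, strengthened by inequalities from [7], as the bound in a branch-and-cut solver. We know of no earlier determination of the worst-case gap of either relaxation.

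The closest worst-case results concern the densest $k$-subgraph problem, where one seeks a single set of prescribed size. Feige and Seltser [10] proved an $\Omega(N^{1/3})$ gap for its basic semidefinite relaxation, and [4] treats stronger relaxations. Our biclustering example follows the random-graph method used for that problem. Our upper bounds adapt the idea of Feige, Kortsarz and Peleg [9] of combining simple solutions with solutions obtained from walks of length two. Bhaskara, Charikar, Manokaran and Vijayaraghavan [5] use unbalanced bipartite graphs, viewed as unions of stars, as gap instances for another ratio objective. Our clustering example has this shape as well. Its main additional ingredient is that neighborhoods are graphs of linear hash functions [1], which makes the proposed solution entrywise nonnegative for the whole range of $k$.

## 2 The gap of the densest $k$-disjoint-clique relaxation

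Let $V=\{1,\dots,N\}$ and let $W\in[0,1]^{V\times V}$ be symmetric. Write
$$W(A,B)=\sum_{i\in A,\,j\in B}W_{ij},\qquad d(S)=\frac{W(S,S)}{|S|}.$$
Let $\mathrm{OPT}_k(W)$ be the maximum of $d(C_1)+\dots+d(C_k)$ over disjoint nonempty sets $C_1,\dots,C_k\subseteq V$. If $v_\ell$ is the characteristic vector of $C_\ell$, this sum equals $\operatorname{Tr}(WX^*)$ for the *cluster matrix*
$$X^*=\sum_{\ell=1}^k \frac{v_\ell v_\ell^T}{|C_\ell|}.$$
The relaxation of [2] is
$$\mathrm{SDP}_k(W)=\max\{\operatorname{Tr}(WX):\ Xe\le e,\ \operatorname{Tr}X=k,\ X\ge0,\ X\succeq0\},\tag{2.1}$$
where $e$ is the all-ones vector and $X\ge 0$ is meant entrywise. We write $\|\cdot\|$ for the Euclidean and spectral norms. Every feasible $X$ satisfies $\|X\|\le1$, because it is symmetric and nonnegative with row sums at most one. Define
$$\operatorname{gap}(N,k)=\sup_{W\ne0}\frac{\mathrm{SDP}_k(W)}{\mathrm{OPT}_k(W)},\qquad g=\min\{N^{1/3},\,N/k\}.$$
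Throughout Sections 2 and 4 we assume $N\ge4$ and $1\le k\le N/2$. The letter $c$ denotes a sufficiently large absolute constant.

**Theorem 2.1.** *We have*
$$g\cdot\max\Big\{\exp\big(-c\sqrt{\ln g}\big),\ \frac1{ck}\Big\}\ \le\ \operatorname{gap}(N,k)\ \le\ 576\,g.$$
*The lower bound is attained by adjacency matrices of bipartite graphs. Moreover, given rational $W$ and a rational feasible $X$, a randomized polynomial-time algorithm finds $k$ disjoint sets of expected total density at least $\operatorname{Tr}(WX)/(576g)$.*

Here are some special cases and a variant.

- For bounded $k$ the gap is $\Theta(N^{1/3})$. For $k=1$ our example is a forest of stars.
- For every $k\le N^{2/3}$ the gap is $N^{1/3-o(1)}$. This includes the whole range $k=O(\sqrt N)$ of the exact recovery theorem in [2].
- Suppose the clusters must cover $V$. This is the ratio association problem [8], and its relaxation has the constraint $Xe=e$ of Peng and Wei [15]. For $k\ge2$ the same bounds hold within a factor of two (see Section 4.5). This concerns the maximization form; the ratio is not preserved by the shift that turns it into $k$-means.

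The theorem also describes recovery when nothing is assumed about the distribution of the noise. Let $C_1,\dots,C_k$ be disjoint sets of size at least $\hat r$, with cluster matrix $X^*$, and let
$$W=\alpha\sum_{\ell=1}^k v_\ell v_\ell^T+P,\tag{2.2}$$
where $\alpha>0$ and $P\neq 0$ is symmetric and nonnegative. We measure the noise by the clustering objective itself, and set
$$\Gamma=\frac{\alpha k\hat r}{\mathrm{OPT}_k(P)},\qquad \operatorname{err}(X)=\frac{\|X-X^*\|_F^2}{\|X^*\|_F^2}.$$

**Corollary 2.1.**

1. *For every instance (2.2), each optimal cluster matrix has error at most $2/\Gamma$, and each optimal solution of (2.1) has error at most $1152\,g/\Gamma$.*
2. *Whenever $g\ge c$, there is an instance (2.2) with weights in $[0,1]$, $\alpha=1/32$ and $\Gamma\ge g\exp(-c\sqrt{\ln g})$ on which every optimal solution of (2.1) has error greater than $1/500$.*

Thus $\Gamma\to\infty$ suffices for the combinatorial problem, while the relaxation needs $\Gamma\ge g^{1-o(1)}$ in the worst case. For comparison, the experiments in [2] count an error below $1/1000$ as recovery.

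A common remedy for a weak relaxation is to add valid inequalities, such as $X_{ij}\le X_{ii}$ and the triangle inequalities [7, 17]. These cut off our solution when $k$ is small. They do not remove the gap $N^{1/3-o(1)}$ at $k=\lceil N^{2/3}\rceil$.

**Theorem 2.2.** *Suppose $k\ge N^{2/3}$. Add to (2.1) every linear inequality that is valid for all cluster matrices and involves only the entries of a principal submatrix of order at most $g/4000$. The resulting relaxation still has gap at least $g\exp(-c\sqrt{\ln g})$.*

## 3 The gap of the densest $k$-disjoint-biclique relaxation

Let $|U|=M$, $|V|=N$ and $W\in[0,1]^{U\times V}$. A pair of nonempty sets $A\subseteq U$, $B\subseteq V$ has density
$$d(A,B)=\frac{W(A,B)}{\sqrt{|A||B|}}.$$
The densest $k$-disjoint-biclique problem maximizes $\sum_{\ell=1}^k d(A_\ell,B_\ell)$, where the sets $A_\ell$ are disjoint and so are the sets $B_\ell$. The relaxation of [2] has a variable $Z$ indexed by $U\cup V$:
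$$\begin{aligned}\max\quad&\operatorname{Tr}(W^TZ_{U,V})\\ \text{s.t.}\quad&Z_{U,U}e\le e,\quad Z_{V,V}e\le e,\quad \operatorname{Tr}Z_{U,U}=\operatorname{Tr}Z_{V,V}=k,\quad Z\ge0,\quad Z\succeq0.\end{aligned}\tag{3.1}$$
Let $\operatorname{gap}_B(M,N,k)$ be the supremum, over $W\ne0$, of the ratio of the relaxed optimum to the combinatorial optimum.

**Theorem 3.1.** *Let $n=\min\{M,N\}$ and $1\le k\le n/2$. Then*
$$\frac{\min\{k^{1/3},(n/k)^{1/2}\}}{c\ln n}\le\operatorname{gap}_B(M,N,k)\le c\ln^3(M+N)\,\min\Big\{k,\ k^{1/2}+(n/k)^{1/4},\ (n/k)^{1/2}\Big\}.$$

Up to logarithmic factors, the gap is therefore $\sqrt{n/k}$ for $k\ge n^{3/5}$. It reaches $n^{1/5}$ at $k\approx n^{3/5}$ and never exceeds $n^{1/4}$. We do not know whether its exponent can exceed $1/5$. By the theorem, this could happen only for $n^{2/5}<k<n^{3/5}$.

## 4 Proof of Theorem 2.1

Both bounds use multipliers that control the density of every set. We first show that such multipliers always exist and that they also bound the value of (2.1). We then construct the example, and finally deduce Corollary 2.1 and Theorem 2.2.

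### 4.1 Density certificates

For $\lambda\in\mathbf R^V$ write $\lambda(S)=\sum_{i\in S}\lambda_i$ and $\Lambda=\lambda(V)$. A *certificate* is a pair $\mu\ge0$, $\lambda\ge0$ such that
$$d(S)\le\mu+\lambda(S)\quad\text{for all nonempty }S\subseteq V.\tag{4.1}$$
Its *cost* is $D=k\mu+\Lambda$. Summing (4.1) over disjoint sets gives $\mathrm{OPT}_k(W)\le D$. The converse holds up to a constant, by a standard randomized rounding argument.

**Lemma 4.1.** *There is a certificate of cost at most $48\,\mathrm{OPT}_k(W)$.*

*Proof.* By linear programming duality, the least cost equals
$$\max\Big\{\sum_S d(S)y_S:\ \sum_Sy_S\le k,\quad \sum_{S\ni i}y_S\le1\ \ (i\in V),\quad y\ge0\Big\}.\tag{4.2}$$
Given a feasible $y$, draw $S_1,\dots,S_k$ independently. Each equals $S$ with probability $y_S/(4k)$ and is empty with the remaining probability. Independently, draw a uniform set $R\subseteq V$ of size $\lceil N/2\rceil$. Let $C_\ell$ consist of the nodes of $S_\ell\cap R$ that lie in no $S_{\ell'}$ with $\ell'\ne\ell$.

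Condition on $S_\ell=S$ and fix $i,j\in S$. With probability at least $1/2$, no other $S_{\ell'}$ contains $i$ or $j$. Independently, both lie in $R$ with probability at least $(N-2)/(4(N-1))\ge1/6$. Since $|C_\ell|\le|S|$ and $W\ge0$, the conditional mean of $d(C_\ell)$ is at least $d(S)/12$, where $d(\emptyset)=0$. Hence
$$\mathbf E\sum_\ell d(C_\ell)\ge\frac1{48}\sum_Sd(S)y_S.$$
There are at least $k$ nodes outside $R$, so empty sets $C_\ell$ can be replaced by distinct singletons. ∎

A certificate also controls the bilinear form of $W$.

**Lemma 4.2.** *For every certificate and all vectors $a,b\ge0$,*
$$a^TWb\le2\Big(\mu\|a\|_1\|b\|_\infty+\mu\|a\|_\infty\|b\|_1+(\lambda^Ta)\|b\|_1+(\lambda^Tb)\|a\|_1\Big).$$

*Proof.* First let $a,b$ be the characteristic vectors of nonempty sets $A,B$. By symmetry assume $|A|\le|B|$. Order $B$ cyclically, and let $B'$ be an interval of length $|A|$ with a uniformly random starting point. Applying (4.1) to $A\cup B'$ gives
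$$W(A,B')\le2|A|\big(\mu+\lambda(A)+\lambda(B')\big).$$
Take expectations and multiply by $|B|/|A|$ to get
$$W(A,B)\le2\big(\mu|B|+\lambda(A)|B|+\lambda(B)|A|\big).$$
This implies the lemma for characteristic vectors. For general $a,b$, apply this case to $\{i:a_i>s\}$ and $\{j:b_j>t\}$, and integrate over $0<s<\|a\|_\infty$ and $0<t<\|b\|_\infty$. ∎

### 4.2 An upper bound on $\operatorname{Tr}(WX)$

**Lemma 4.3.** *If $X$ is feasible for (2.1) and $(\mu,\lambda)$ is a certificate of cost $D$, then $\operatorname{Tr}(WX)\le12gD$.*

*Proof.* Applying (4.1) to $\{i,j\}$ shows that
$$W_{ij}\le\mu+\lambda_i+\lambda_j.\tag{4.3}$$
Since $Xe\le e$, we get $\operatorname{Tr}(WX)\le\mu N+2\Lambda\le(N/k)D$. It remains to prove the bound $12\gamma D$, where $\gamma=N^{1/3}$. We first bound the contribution to $\sum_{i,j}W_{ij}X_{ij}$ of three types of ordered pairs.

- Pairs with $X_{ij}\le\gamma^{-2}$ contribute at most $\gamma^{-2}Nd(V)\le\gamma D$.
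- Pairs with $W_{ij}>2\mu$ have $W_{ij}\le2(\lambda_i+\lambda_j)$ by (4.3). They contribute at most $4\Lambda$.
- At most $k\gamma$ nodes have $X_{ii}>\gamma^{-1}$. Pairs that contain such a node and have $W_{ij}\le2\mu$ contribute at most $4\gamma k\mu$.

The total so far is at most $5\gamma D$. Every remaining pair satisfies
$$X_{ij}>\gamma^{-2},\qquad W_{ij}\le2\mu,\qquad X_{ii},X_{jj}\le\gamma^{-1}.$$
Because $X_{ij}^2\le X_{ii}X_{jj}$, it has an index in
$$H=\{i:\gamma^{-2}<X_{ii}\le\gamma^{-1}\},$$
and $|H|\le k\gamma^2$. Put $Q_{ji}=W_{ji}$ if $(j,i)$ is a remaining pair with $i\in H$, and $Q_{ji}=0$ otherwise. The remaining pairs contribute at most $2\tau$, where $\tau=\operatorname{Tr}(QX)$.

On the support of $Q$ we have $X_{ji}>\gamma^{-2}$. So $e^TQe\le\gamma^2\tau$, and each row and column of $Q$ has at most $\gamma^2$ nonzero entries. All row and column sums of $Q$ are therefore at most $2\mu\gamma^2$.

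For $i\in H$, let $a_i$ be column $i$ of $Q$. Let $b_i$ be column $i$ of $X$ with the entries outside $H$ set to zero. Then
$$\|a_i\|_\infty\le2\mu,\qquad\|b_i\|_1\le1,\qquad\|b_i\|_\infty\le\gamma^{-1}.$$
The Cauchy–Schwarz inequality for $X^{1/2}$ and $QX^{1/2}$, together with $0\le Q\le W$, gives
$$\tau^2\le k\operatorname{Tr}(QXQ^T)=k\sum_{i\in H}a_i^TQb_i\le k\sum_{i\in H}a_i^TWb_i.$$
We apply Lemma 4.2 to each term. The four resulting sums satisfy
$$\sum_{i\in H}\|a_i\|_1\|b_i\|_\infty\le\gamma\tau,\qquad\sum_{i\in H}\|a_i\|_\infty\|b_i\|_1\le2\mu k\gamma^2,$$
$$\sum_{i\in H}(\lambda^Ta_i)\|b_i\|_1\le\lambda^TQe\le2\mu\gamma^2\Lambda,\qquad\sum_{i\in H}(\lambda^Tb_i)\|a_i\|_1\le2\mu\gamma^2\lambda^TXe\le2\mu\gamma^2\Lambda.$$
Consequently
$$\tau^2\le2k\mu\gamma\tau+4\gamma^2k\mu(k\mu+2\Lambda)\le2\gamma D\tau+4\gamma^2D^2,$$
so $\tau\le(1+\sqrt5)\gamma D$. Thus $\operatorname{Tr}(WX)\le5\gamma D+2\tau\le12\gamma D$. ∎

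Lemmas 4.1 and 4.3 give $\operatorname{gap}(N,k)\le576g$.

For the algorithm, note that the proof of Lemma 4.3 uses (4.1) only for $V$, for sets of size at most two, and for the sets $A\cup B'$ formed from level sets of $a_i$ and $b_i$. The matrix $Q$ depends on the certificate only through the set $\{(i,j):W_{ij}\le2\mu\}$, which has at most $N^2+1$ possible values. We can therefore list, from $W$ and $X$, a family of polynomially many sets containing every set that the proof could use. By duality, the program (4.2) restricted to this family has value at least $\operatorname{Tr}(WX)/(12g)$. We solve it and round as in Lemma 4.1.

### 4.3 Choice of the graph and nonnegativity of the solution

Let $q=2^h$ be large and let $K=2^a-1$, where $1\le a\le2h$. We define a bipartite graph with adjacency matrix $W_0$.

- Its $Kq$ *hubs* are the pairs $(x,y)\in(\mathbf F_2^a\setminus\{0\})\times\mathbf F_2^h$.
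- Its $q^3$ *leaves* $j$ carry independent, uniformly random linear maps $f_j:\mathbf F_2^a\to\mathbf F_2^h$. Leaf $j$ is joined to the $K$ hubs $(x,f_j(x))$.

In the real vector space indexed by the hubs, let $e_{x,y}$ be the standard basis vectors, and let $\chi_j$ be the characteristic vector of the neighborhood of $j$. Using one extra coordinate, assign the vectors
$$q^{-1/2}\,(e_{x,y},\ 1/q)\ \text{ to hub }(x,y),\qquad q^{-3/2}\,(\chi_j-e/q,\ 1)\ \text{ to leaf }j.$$
Let $X_0\succeq0$ be their Gram matrix. Since $\chi_j^T\chi_{j'}=|\ker(f_j-f_{j'})|-1$, its entries are
$$\begin{array}{ll}q^{-1}\mathbf 1[i=i']+q^{-3}&\text{for hubs }i,i',\\[2pt] q^{-2}(W_0)_{ij}&\text{for a hub }i\text{ and a leaf }j,\\[2pt] q^{-3}\big(|\ker(f_j-f_{j'})|-K/q\big)&\text{for leaves }j,j'.\end{array}\tag{4.4}$$

The last line is the reason for using linear maps. With unrestricted random functions and $K\gg q$, the number of common neighbors of two leaves would often fall about $\sqrt{K/q}$ below its mean $K/q$. With linear maps it never falls more than one below.

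**Lemma 4.4.** *We have $X_0\ge0$, $\operatorname{Tr}X_0\le3K$ and $\operatorname{Tr}(W_0X_0)=2Kq$. With probability at least $1-2q^3\exp(-q/3)$, every row sum of $X_0$ is at most $4$.*

*Proof.* The kernel of a linear map $\mathbf F_2^a\to\mathbf F_2^h$ has at least $2^{a-h}>K/q$ elements, so $X_0\ge0$. By (4.4), the trace is $K+Kq^{-2}+(K+1-K/q)\le3K$. The graph has $Kq^3$ edges, which gives the objective value.

We use the Chernoff bound in the following form: a sum of independent $[0,1]$-valued variables with total mean at most $\nu$ exceeds $2\nu$ with probability at most $\exp(-\nu/3)$.

The degree of a hub is binomial with mean $q^2$. If it is at most $2q^2$, the row sum of the hub is at most $q^{-1}+Kq^{-2}+2\le4$.

For a leaf $j$, condition on $f_j$. The variables $|\ker(f_j-f_{j'})|-K/q$ with $j'\ne j$ are independent and lie in $[0,q^2]$. Each has mean $1$, because each nonzero vector lies in the kernel with probability $1/q$. Their sum exceeds $2q^3$ with probability at most $\exp(-q/3)$. If it does not, the row sum of $j$ is at most $Kq^{-2}+q^{-1}+2\le4$. A union bound over at most $2q^3$ nodes finishes the proof. ∎

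### 4.4 An upper bound on the densities

Set $m=\lceil\sqrt{7h}\,\rceil+1$ and $L=2^m$, so that $4\le L\le4\cdot2^{\sqrt{7h}}$.

**Lemma 4.5.** *With probability at least $1-1/(q-1)$, a certificate for $W_0$ is given by*
$$\mu=4L+16L\ln q,\qquad\lambda_i=4L/q\ \text{ on hubs},\qquad\lambda_j=0\ \text{ on leaves}.$$

*Proof.* We first show that the following holds with the stated probability.

$(*)$ For every nonempty set $A$ of at most $q$ hubs, fewer than $|A|$ leaves have at least $L$ neighbors in $A$.

We count linearly independent tuples, as in the Zyablov–Pinsker argument for random linear codes [18]. Fix $A$ and a leaf. Let $\xi$ be the number of ordered $m$-tuples of its neighbors in $A$ whose first coordinates are linearly independent. A random linear map takes independent uniform values on linearly independent vectors, so $\mathbf E\xi\le(|A|/q)^m\le1$.

The neighbors of a leaf have distinct first coordinates. If at least $2^m$ of them lie in $A$, then
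$$\xi\ge\prod_{i=0}^{m-1}(2^m-2^i)\ge2^{m(m-1)}\ge q^7.$$
By Markov's inequality this has probability at most $q^{-7}$. The leaves are independent, and there are at most $q^3$ nodes on each side. Hence $(*)$ fails with probability at most $\sum_{s\ge1}q^{3s}q^{3s}q^{-7s}=1/(q-1)$.

Assume $(*)$, and let $A$ now be any nonempty set of hubs. Let $n(t)$ be the number of leaves with at least $t$ neighbors in $A$. We claim that
$$n(t)\le4L|A|/t\qquad\text{for }t\ge t_0:=2L(1+|A|/q).\tag{4.5}$$
Choose a uniform subset $A'\subseteq A$ of size $s=\lceil2L|A|/t\rceil\le\min\{|A|,q\}$. For a leaf counted by $n(t)$, the number of neighbors in $A'$ is hypergeometric, with mean $\nu\ge2L$ and variance at most $\nu$. By Chebyshev's inequality it is at least $L$ with probability at least $1-4/\nu\ge1/2$. So $(*)$ gives $n(t)/2\le s-1$, which proves (4.5).

Since $n(t)=0$ for $t>q^2$, every set $B$ of leaves satisfies
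$$W_0(A,B)\le t_0|B|+\int_{t_0}^\infty n(t)\,dt\le t_0|B|+8L|A|\ln q.$$
Therefore
$$d(A\cup B)=\frac{2W_0(A,B)}{|A|+|B|}\le2t_0+16L\ln q=\mu+\lambda(A).$$
Sets without hubs have density zero. ∎

### 4.5 The lower bound for all $N$ and $k$

The ratio of the optima is always at least one, so we may assume that $g$ is large. Let $q$ be the power of two with $g/16<q\le g/8$. Let $K$ be the largest number of the form $2^a-1$ that does not exceed $\min\{k,q^2\}$. Then $K\ge\min\{k,q^2\}/2$. Fix a graph satisfying the conclusions of Lemmas 4.4 and 4.5.

Take $z=\lfloor k/K\rfloor$ disjoint copies of this graph, so that $k/2\le zK\le k$. They use at most
$$2q^3k/K\le4\max\{q^3,qk\}\le N/2$$
nodes. Add isolated nodes to reach $N$, and let $W$ be the resulting adjacency matrix.

Let $X'$ be block diagonal, with block $X_0/8$ on each copy and zero on the added nodes. Its trace is at most $3k/8$ and its row sums are at most $1/2$. Hence
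$$X=X'+\theta I,\qquad\theta=\frac{k-\operatorname{Tr}X'}N\in\Big[\frac{5k}{8N},\frac kN\Big],\tag{4.6}$$
is feasible for (2.1), and
$$\operatorname{Tr}(WX)=zKq/4\ge kq/8.\tag{4.7}$$

The density of a set is a weighted average of the densities of its parts in the copies and in the added nodes. So the certificate of Lemma 4.5, repeated on each copy, is a certificate for $W$. This gives
$$\mathrm{OPT}_k(W)\le k(4L+16L\ln q)+4LzK\le24kL\ln q.\tag{4.8}$$
The ratio of (4.7) to (4.8) is at least $g\exp(-c\sqrt{\ln g})$. Also, every leaf has degree $K$, so every set has density at most $2K\le2k$. The ratio of the optima is therefore at least $q/(16k)$ as well. This proves Theorem 2.1. ∎

Consider now the covering variant, with $k\ge2$. Adding all unassigned nodes to the least dense cluster retains at least half of the total density, so the upper bound at most doubles. For the lower bound, put $b=e-X'e$. The matrix $X'+bb^T/(e^Tb)$ is nonnegative and positive semidefinite, with row sums one and trace at most $3k/8+1\le k$. Its convex combination with $I$ that has trace $k$ puts weight at most $k/N\le1/2$ on $I$. It thus retains half of the value (4.7).

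### 4.6 Recovery and valid inequalities

*Proof of Corollary 2.1.* For a feasible $X$, put
$$\delta_\ell=1-\frac{v_\ell^TXv_\ell}{|C_\ell|}\ge0,\qquad\delta=\sum_\ell\delta_\ell=\operatorname{Tr}\big((X^*-X)X^*\big).$$
Using the Cauchy–Schwarz inequality and $\|X\|_F^2\le k=\|X^*\|_F^2$, we obtain
$$(\delta/k)^2\le\operatorname{err}(X)\le2\delta/k.\tag{4.9}$$
If $\operatorname{Tr}(WX)\ge\operatorname{Tr}(WX^*)$, then $\alpha\hat r\delta\le\alpha\sum_\ell|C_\ell|\delta_\ell\le\operatorname{Tr}(PX)$. The right side is at most $\mathrm{OPT}_k(P)$ for a cluster matrix, and at most $576g\,\mathrm{OPT}_k(P)$ in general. This proves the first part.

For the second part, let $P$ be the adjacency matrix constructed in Section 4.5. It has at most $kq$ hubs, and at least $N/2\ge kq$ isolated nodes were added. We can therefore choose $k$ disjoint clusters of size $q$ that contain all hubs and no leaves. With $\alpha=1/32$ the weights lie in $[0,1]$, and (4.8) gives the bound on $\Gamma$.

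Every edge of $P$ joins a clustered node to a node outside all clusters. Hence $Xe\le e$ implies $\operatorname{Tr}(PX)\le2q\delta$. For an optimal $X$, (4.7) now gives
$$kq/8\le\operatorname{Tr}(WX)\le kq/32+2q\delta.$$
Thus $\delta\ge3k/64$, and (4.9) gives $\operatorname{err}(X)\ge9/4096>1/500$. ∎

*Proof of Theorem 2.2.* Again we may assume that $g$ is large. Here $g=N/k$, and the construction of Section 4.5 has $a=2h$.

For distinct leaves $j,j'$, the map $f_j-f_{j'}$ has rank at most $h-7$ only if seven linearly independent functionals annihilate its image. This has probability at most $q^7q^{-14}$. There are fewer than $q^6$ pairs, so we may choose the graph to satisfy, in addition, $|\ker(f_j-f_{j'})|\le64q$ for all $j\ne j'$. By (4.4), the solution (4.6) then obeys
$$\frac1{26q}\le X_{ii}\le\frac1q,\qquad X_{ij}\le\frac8{q^2}\quad(i\ne j).$$

Fix a set $T$ with $|T|\le g/4000\le q/250$. It suffices to construct a random cluster matrix whose mean agrees with $X$ on $T\times T$.

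Partition the edges of the complete graph on $T$ into $|T|$ possibly empty matchings. Pick one uniformly, and keep each of its edges $ij$ with probability $|T|qX_{ij}\le1$. Each pair $ij$ is then selected with probability $qX_{ij}$. Each node $i$ lies in a selected pair with probability at most $8|T|/q<1/26\le qX_{ii}$. Select unmatched nodes as singletons, with probabilities chosen so that $i$ is used with total probability $qX_{ii}\le1$.

Enlarge the selected pairs and singletons to disjoint clusters of size $q$, using nodes outside $T$. Then add singleton clusters outside $T$ until there are $k$ clusters. This is possible because $|T|\le k$ and $q|T|+k\le N$. The resulting cluster matrix has the required mean. So $X$ satisfies all the added inequalities, and (4.7) and (4.8) give the bound. ∎

## 5 Proof of Theorem 3.1

### 5.1 Choice of multipliers and the upper bound

Apply the argument of Lemma 4.1 to pairs $(A,B)$, with independent random sets of $\lceil M/2\rceil$ rows and $\lceil N/2\rceil$ columns in place of $R$. An entry of a sampled pair survives with probability at least $1/8$. A pair with an empty side is replaced by one unused row and one unused column. We obtain $\mu,\lambda,\phi\ge0$ with
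$$d(A,B)\le\mu+\lambda(A)+\phi(B)$$
for all nonempty $A,B$, such that the cost $k\mu+\lambda(U)+\phi(V)$ is at most $32$ times the combinatorial optimum. Rescale $W$ so that this cost is one, and put $\rho=1+\ln(M+N)$.

Sort $U$ by decreasing $\lambda_i$ and group the ranks into the intervals $[2^t,2^{t+1})$. Every resulting class $U'$ satisfies $\lambda_i\le1/|U'|$ for $i\in U'$. Do the same for $V$ and $\phi$. This splits $W$ into at most $4\rho^2$ blocks.

Fix a feasible $Z$ and one block $F=W_{U',V'}$, of size $m'\times n'$. Let $\tau=\operatorname{Tr}(F^TZ_{U',V'})$. It suffices to show that
$$\tau\le20\rho\min\big\{k,\ k^{1/2}+(n/k)^{1/4},\ (n/k)^{1/2}\big\}.\tag{5.1}$$
By symmetry assume $m'\le n'$, so that $m'\le n$. Set
$$\kappa=\min\{k,m'\},\qquad r_1=\lceil m'/\kappa\rceil,\qquad r_2=\lceil n'/\kappa\rceil,\qquad\omega=5\rho/\kappa.$$
Within the block, $d(A,B)\le5/\kappa$ whenever $|A|\le r_1$ and $|B|\le r_2$.

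We pass from sets to vectors as in Kannan and Vinay [13]. If $a\ge0$ has nonzero entries $a_1\ge\dots\ge a_r$, then
$$\int_0^\infty|\{i:a_i>s\}|^{1/2}\,ds=\sum_{i=1}^ra_i\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt\rho\,\|a\|.$$
Integrating over level sets gives $a^TFb\le\omega\|a\|\|b\|$ for $a,b\ge0$ with at most $r_1$ and $r_2$ nonzero entries, respectively.

Next, as in [6], split a sorted nonnegative vector into consecutive pieces of length $r$. The Euclidean norm of each piece after the first is at most $r^{-1/2}$ times the $\ell_1$ norm of the preceding piece. Hence, for all $a,b\ge0$,
$$a^TFb\le\omega\Big(\|a\|+\frac{\|a\|_1}{\sqrt{r_1}}\Big)\Big(\|b\|+\frac{\|b\|_1}{\sqrt{r_2}}\Big).\tag{5.2}$$
Since $F\ge0$, this yields $\|F\|\le\omega(1+\sqrt\kappa)^2\le4\omega\kappa=20\rho$.

Because $Z\succeq0$, we can write $Z_{U',V'}=G_1^TG_2$, where $G_1^TG_1=Y:=Z_{U',U'}$ and $G_2^TG_2=Z_{V',V'}$. Both factors have spectral norm at most $1$ and squared Frobenius norm at most $k$. Thus the singular values of $Z_{U',V'}$ are at most $1$ and sum to at most $\kappa$. In particular $\tau\le\kappa\|F\|\le20\rho k$, the first bound in (5.1).

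In each row $f_i$ of $F$, the $r_2$ largest entries have Euclidean norm at most $\omega$. The other entries are therefore at most $\omega/\sqrt{r_2}$. Treating these two parts separately gives
$$\tau\le\omega\sqrt{m'}\,\|Z_{U',V'}\|_F+\frac{\omega}{\sqrt{r_2}}\,e^TZ_{U',V'}e\le2\omega\sqrt{\kappa m'}=10\rho\sqrt{m'/\kappa}.$$
Since $m'/\kappa\le n/k$, this proves the third bound. If $\kappa=m'$, it proves the second as well.

Suppose finally that $\kappa=k$. The splitting above shows that $\|f_i\|\le\omega+\|f_i\|_1/\sqrt{r_2}$. The columns $y_i$ of $Y$ satisfy $\|y_i\|_1\le1$ and $\sum_i\|y_i\|^2\le k$. By (5.2) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\operatorname{Tr}(F^TYF)=\sum_iy_i^TFf_i&\le\omega\sum_i\Big(\|y_i\|+\frac1{\sqrt{r_1}}\Big)\Big(\omega+\frac{2\|f_i\|_1}{\sqrt{r_2}}\Big)\\&\le2\omega\sqrt k\,\Big(\omega\sqrt{m'}+\frac{2\|Fe\|}{\sqrt{r_2}}\Big)\\&\le2\omega^2\sqrt k\,\big(\sqrt{m'}+8k^{3/2}\big).\end{aligned}$$
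Therefore
$$\tau^2\le\|G_2\|_F^2\,\|G_1F\|_F^2\le k\operatorname{Tr}(F^TYF)\le50\rho^2\big(\sqrt{n/k}+8k\big).$$
This completes (5.1), and with it the upper bound.

### 5.2 The lower bound

Let $q=\lfloor\min\{k^{1/3},(n/k)^{1/2}\}\rfloor$. The claim is trivial unless $q$ exceeds a large multiple of $\ln n$, which we assume. Put $n_0=kq^2\le n$ and $p=q^2/k\le1$. Let $W_0$ be an $n_0\times n_0$ matrix of independent Bernoulli$(p)$ variables, and pad it with zeros to obtain $W$.

We use the following result of Lei and Rinaldo [14, Theorem 5.2]. Suppose a random graph on $\nu$ nodes has independent edges, each with probability at most $\Delta/\nu$, where $\Delta\ge\ln\nu$. Then, with probability at least $1-1/\nu$, its adjacency matrix differs from its mean by $O(\sqrt\Delta)$ in spectral norm.

With positive probability, $W_0$ has the following three properties, for an absolute constant $c_0$:
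$$\|W_0-p\,ee^T\|\le c_0q^2,\qquad e^TW_0e\ge pn_0^2/2,$$
$$W_0(A,B)\le2p|A||B|+2(|A|+|B|)\ln n_0\quad\text{for all nonempty }A,B.\tag{5.3}$$
The first is the cited result with $\nu=2n_0$ and $\Delta=2q^4$. The second follows from Chebyshev's inequality. For the third, $\mathbf E\exp(W_0(A,B))\le\exp(2p|A||B|)$, so a given pair violates (5.3) with probability at most $n_0^{-2(|A|+|B|)}$. These probabilities sum to at most $(n_0-1)^{-2}$.

Zero rows and columns cannot increase a density, and (5.3) gives
$$d(A,B)\le2p\sqrt{|A||B|}+2\big(\sqrt{|A|}+\sqrt{|B|}\big)\ln n_0.$$
By the Cauchy–Schwarz inequality and $q^3\le k$, any $k$ disjoint bicliques have total density at most
$$2pn_0+4\sqrt{kn_0}\,\ln n_0=2q^4+4kq\ln n_0\le6kq\ln n.$$

On the other hand, consider
$$Z_0=\begin{pmatrix}c_0q^{-2}I+ee^T/n_0&q^{-4}W_0\\ q^{-4}W_0^T&c_0q^{-2}I+ee^T/n_0\end{pmatrix}\ge0.$$
Since $pq^{-4}=1/n_0$, this is the sum of $ee^T/n_0$, of $c_0q^{-2}I$, and of a symmetric matrix of norm at most $c_0q^{-2}$. Hence $Z_0\succeq0$. Its diagonal blocks have row sums at most $c_0+1$ and trace at most $(c_0+1)k$.

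Divide $Z_0$ by $2(c_0+1)$ and pad it with zeros. Then add multiples of the identity to the two diagonal blocks to bring both traces to $k$. These multiples are at most $k/n\le1/2$, so the result is feasible for (3.1). Its value is at least $kq^2/(4(c_0+1))$. The ratio of the optima is therefore at least $q/(24(c_0+1)\ln n)$. ∎
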